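# A Sharp Sparsity Threshold for Noisy Representations Using Vandermonde Frames

Claude

*Autonomous unpublished manuscript*

*Abstract*— A Vandermonde frame consists of the vectors $(1,z,\dots,z^{N-1})$ for $M$ prescribed complex nodes $z$. Reed-Solomon decoding finds exact representations with $L\le N/2$ terms in any such frame, and Akçakaya and Tarokh left the noisy problem open. We show that, for efficient algorithms, noise costs exactly a factor of two in sparsity. For every frame and every signal, a deterministic polynomial time algorithm selects at most $2L$ frame elements whose error is within a factor $N^{O(L)}$ of the best $L$-term error. No separation of the nodes is assumed. If the nodes lie in a fixed disk $|z|\le\rho<1$, then $O(L+\log(1/\delta))$ elements give the factor $1+\delta$.

Conversely, under the Exponential Time Hypothesis, no polynomial time algorithm using $(2-\delta)L$ elements can guarantee even a factor $2^{\mathrm{poly}(M)}$.

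*Index Terms*— Vandermonde frames, sparse approximation, Reed-Solomon codes, distortion, hardness of approximation

## I. INTRODUCTION

Let $Z$ be a set of $M\ge N$ distinct non-zero complex numbers, called *nodes*, and put $\boldsymbol\phi(z)=(1,z,\dots,z^{N-1})$. The vectors $\boldsymbol\phi(z)$, $z\in Z$, form a *Vandermonde frame* for $\mathbb C^N$. Fourier dictionaries and libraries of exponential decays are examples. For a signal $\mathbf r\in\mathbb C^N$, a set $S\subseteq Z$ and $1\le L\le N$, write

$$\Delta(S)=\operatorname{dist}\big(\mathbf r,\ \operatorname{span}\{\boldsymbol\phi(z):z\in S\}\big),\qquad \Delta_L=\min_{|S|\le L}\Delta(S).$$

The *noiseless problem* is the case $\Delta_L=0$. Akçakaya and Tarokh [1] solved it for every $Z$ and every $L\le N/2$ by Reed-Solomon decoding. The *noisy problem*, which they call sparse minimum distance decoding, asks for a set attaining $\Delta_L$ when $\mathbf r$ is arbitrary. They left it open for Vandermonde frames.

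For general frames the noisy problem is NP-hard [2], and it remains hard when the sparsity may grow by any constant factor [3]. For Fourier frames, super-resolution algorithms are stable when the active nodes are separated [4], [5]. Without separation, the recovery error deteriorates as the grid is refined [6]. There are separation-free methods for reconstructing the signal [7], [8], but their output is not a sparse combination of prescribed frame elements. Complex Reed-Solomon decoders have been studied numerically under noise [9]. On the negative side, the NP-hardness results for Reed-Solomon codes in [10], [11] concern exact decoding very near the covering radius, and give no constant factor gap in sparsity.

We determine how much sparsity must be given up to obtain a guarantee that, like the noiseless one, holds for all node sets.

- With $2L$ elements, the error $N^{O(L)}\Delta_L$ is achievable in polynomial time for every Vandermonde frame (Theorem 2.8).
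- With $(2-\delta)L$ elements, not even $2^{\mathrm{poly}(M)}\Delta_L$ is achievable unless the Exponential Time Hypothesis fails (Theorem 3.5). This holds for every fixed ratio $L/N\le 1/2$, and for real or unimodular nodes.
- The error $(1+2^{-L})\Delta_L$ is achievable with $O(L)$ elements if the nodes lie in a fixed disk $|z|\le\rho<1$, and with $O(L\log^2(2N/L))$ elements if they lie in $[-1,1]$ (Theorem 2.9).

The factor in the first result is large. Its significance is that it depends on neither the nodes, their number, nor the signal. Throughout, inputs have rational real and imaginary parts, and running time is measured against their bit length.

Section II constructs the decoder, Section III proves the matching lower bound, and Section IV lists what remains open.

## II. DECODING WITH $2L$ FRAME ELEMENTS

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$, with the Euclidean norm of the coefficients, and let $p_S(\zeta)=\prod_{z\in S}(\zeta-z)$. A vector $\mathbf v\in\mathbb C^N$ acts on $\mathcal P_{N-1}$ by $\mathbf v(h)=\sum_jv_jh_j$, so $\boldsymbol\phi(z)$ is evaluation at $z$. By duality,

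$$\Delta(S)=\max\{|\mathbf r(h)|:\ h\in\mathcal P_{N-1},\ \|h\|\le1,\ h|_S=0\}.\tag{1}$$

We write $a\lesssim b$ when $a\le C^Lb$ for an absolute, effectively computable constant $C$.

Noisy data need not determine the error locator polynomial. They do give a pointwise upper bound $\kappa$ for it, and after taking logarithms this bound is linear in the unknown support. We will see that any polynomial bounded by roughly $\kappa^2$ can replace the locator. The square is the source of the factor two.

### A. Approximate Error Locators

The decoder rests on the following problem.

- *The Locator Problem*: We are given a finite set $Z$ in the closed unit disk, a linear map $Y:\mathcal P_{2L}\to\mathbb C^m$, and $\eta>0$. We are promised that there are a set $A\subseteq Z$ with $|A|\le L$ and vectors $\mathbf u_z$ such that $X(h)=\sum_{z\in A}h(z)\mathbf u_z$ satisfies
$$\|Y(h)-X(h)\|\le\eta\|h\|.\tag{2}$$
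Find $S\subseteq Z$ with $|S|\le2L$ such that $\|X(h)\|\lesssim\eta\|h\|$ for every $h\in\mathcal P_{2L}$ vanishing on $S$.

*Lemma 2.1:* Let $U$ be a set of at most $3L$ points in the closed unit disk. Suppose that $W(h)=\sum_{z\in U}h(z)\mathbf w_z$ satisfies $\|W(\zeta^j)\|\le\alpha$ for $0\le j<|U|$, and put $F_W(\zeta)=\sum_{z\in U}\mathbf w_z/(\zeta-z)$. Then
$$\|F_W(\zeta)\|\lesssim\alpha/|p_U(\zeta)|\quad(|\zeta|\le2),\qquad \|W(h)\|\lesssim\alpha\|h\|\quad(h\in\mathcal P_{4L}).$$

*Proof:* The vector $p_U(\zeta)F_W(\zeta)$ is the value of $W$ on the polynomial $z\mapsto(p_U(\zeta)-p_U(z))/(\zeta-z)$, which has degree less than $|U|$ and norm $\lesssim1$. This gives the first bound. For the second, integrate $hF_W$ over the circle $|\zeta|=2$, where $|p_U|\ge1$. $\square$

Let $H\subseteq Z$ with $|H|\le2L$ be a set of nodes already selected. Suppose that $Y$ is defined and satisfies (2) on $\mathcal P_{2L+|H|}$. On $\mathcal P_L$ consider the Hermitian form
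$$Q_H(f)=\|f\|^2+\eta^{-2}\sum_{j=0}^{L-1}\|Y(\zeta^jp_Hf)\|^2.$$
Gram-Schmidt orthogonalization and rational scaling give a $Q_H$-orthogonal basis $\mathbf f=(f_0,\dots,f_L)$ with $1\le Q_H(f_i)\le4$. Put
$$\kappa(w)=\Big(\sum_i|f_i(w)|^2\Big)^{1/2}.$$
This is a regularized form of the MUSIC null spectrum [12]. Both $\mathbf f$ and $\kappa$ depend on $H$.

*Lemma 2.2:*

- (a) We have $\|f_i\|\le2$ and $\|X(\zeta^jp_Hf_i)\|\lesssim\eta$ for $0\le j<L$.
- (b) We have $p_{A\setminus H}=\sum_i\alpha_if_i$ with $\sum_i|\alpha_i|^2\lesssim1$. In particular $|p_{A\setminus H}|\lesssim\kappa$ on $\mathbb C$.
- (c) We have $\kappa\ge Q_H(1)^{-1/2}$ on $\mathbb C$.

*Proof:* Part (a) follows from $Q_H(f_i)\le4$ and (2). If $f=\sum\alpha_if_i$, then $\sum|\alpha_i|^2\le Q_H(f)$, and so $|f|\le Q_H(f)^{1/2}\kappa$. Taking $f=1$ gives (c). Since $X(\zeta^jp_Hp_{A\setminus H})=0$, (2) gives $Q_H(p_{A\setminus H})\lesssim1$, and (b) follows. $\square$

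*Lemma 2.3:* In polynomial time one can compute a linear map $\tilde Y$ on $\mathcal P_{4L}$ with $\|\tilde Y(h)-X(h)\|\lesssim\eta\|h\|$.

*Proof:* Take $H=\emptyset$. For each $j\le4L$, compute the solution of least Euclidean norm of
$$\zeta^j=\sum_if_iq_i+h_0,\qquad q_i\in\mathcal P_{4L},\quad h_0\in\mathcal P_L.$$
The coefficients of the quotient of $\zeta^j$ by $p_A$ are complete symmetric functions of $A$, of modulus at most $2^j$. Together with Lemma 2.2(b), this shows that the least norm is $\lesssim1$. Lemmas 2.1 and 2.2(a) then give $\|X(f_iq_i)\|\lesssim\eta$. So we may set $\tilde Y(\zeta^j)=Y(h_0)$. $\square$

From now on we replace $Y$ by $\tilde Y$ and $\eta$ by $C^L\eta$. Then $Q_H$ is defined for every $H$ with $|H|\le2L$.

### B. Linear Inequalities for the Support

Fix $H$, and let $\mathcal O$ consist of $0$ and all zeros of $f_0,\dots,f_L$. Thus $|\mathcal O|=O(L^2)$. The algorithm never computes $\mathcal O$. Call a square $R$ with center $w_R$ and side $s_R$ *flat* if
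$$\|\mathbf f^{(j)}(w_R)\|\,s_R^j/j!\le3^{-j}\kappa(w_R)\qquad(1\le j\le L).$$
For a flat square, Taylor's formula gives
$$\tfrac12\kappa(w_R)\le\kappa(w)\le\tfrac32\kappa(w_R)\qquad(|w-w_R|\le s_R).\tag{3}$$
Cut $[-2,2]^2$ into unit squares, and keep quartering each square that is not flat. Let $\mathcal R_H$ be the resulting partition.

*Lemma 2.4:* The size of $\mathcal R_H$ and the numbers $\log(1/s_R)$ are bounded by a polynomial in the input length, uniformly in $H$. Moreover,
$$1/s_R\le8L\sum_{a\in\mathcal O}|w-a|^{-1}\qquad(w\in R\in\mathcal R_H).\tag{4}$$

*Proof:* Factoring $f_i$ shows that $|f_i^{(j)}(w)|/j!\le|f_i(w)|\,(L/\operatorname{dist}(w,\mathcal O))^j$. Hence a non-flat square of side $s$ has its center within $3Ls$ of $\mathcal O$, and there are $O(L^4)$ such squares of each size. By Lemma 2.2(a) and (c), every square of side at most $C^{-L}Q_H(1)^{-1/2}$ is flat. This proves the first assertion.

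If $s_R<1$, the parent of $R$ is not flat, so every point of $R$ is within $8Ls_R$ of $\mathcal O$. The same holds for $s_R=1$ because $0\in\mathcal O$. $\square$

For $z\in Z$ put $d_R(z)=\frac14\max(|z-w_R|,s_R)$, which is at most $1$. The next lemma uses the knapsack cover technique of Carr *et al.* [13] and the relaxation method of Motzkin and Schoenberg [14].

*Lemma 2.5:* In polynomial time one can find $\mu\in[0,1]^Z$ with $\sum_z\mu_z\le L+\frac14$ such that, for $H=\{z:\mu_z\ge\frac12\}$,
$$\prod_{z\notin H}d_R(z)^{\mu_z}\lesssim\kappa(w_R)\qquad(R\in\mathcal R_H).\tag{5}$$

*Proof:* Let $|H|\le2L$ and $R\in\mathcal R_H$. The geometric mean of $|w-z|$ over the circle $|w-w_R|=s_R$ is $4d_R(z)$. Lemma 2.2(b) and (3) therefore give
$$\prod_{z\in A\setminus H}d_R(z)\lesssim\kappa(w_R).$$
So, for an absolute integer $C_0$, the indicator vector $\mu=\mathbf 1_A$ satisfies
$$\sum_{z\notin H}\Big\lfloor\log_2\frac1{d_R(z)}\Big\rfloor\mu_z\ \ge\ \Big\lfloor\log_2\frac1{\kappa(w_R)}\Big\rfloor-C_0L.\tag{6}$$
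It also satisfies $-\sum_z\mu_z\ge-L$. Each of these inequalities has the form $\langle g,\mu\rangle\ge b$ with $g$ integral. By Lemma 2.4, one polynomially bounded integer $K$ is at least $4\|g\|^2$ for all of them.

Start from $\mu=0$. First test whether $\sum\mu_z\le L+\frac14$. If so, then $H=\{z:\mu_z\ge\frac12\}$ has at most $2L$ elements, and we test (6) for this $H$ and every $R\in\mathcal R_H$. If a tested inequality fails by more than $\frac14$, replace $\mu$ by $\mu+g/K$, clip its entries to $[0,1]$, and repeat.

Each update decreases $\|\mu-\mathbf 1_A\|^2$ by at least $\frac1{2K}-\frac{\|g\|^2}{K^2}\ge\frac1{4K}$. So there are at most $4KL$ updates. At termination (6) holds up to $\frac14$, which implies (5). $\square$

### C. From Weights to Nodes

We next round the weights $2\mu$ to a set. Rounding loses one factor $1/s_R$, and Lemma 2.7 will tolerate exactly this loss. Let $B(w,t)$ denote the closed disk with center $w$ and radius $t$.

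*Lemma 2.6:* Given $\nu\in[0,1]^{Z\setminus H}$, one can find in polynomial time a set $T\subseteq Z\setminus H$ with $|T|\le\sum_z\nu_z$ and
$$\prod_{z\in T}d_R(z)\le\frac{4\cdot3^{|T|}}{s_R}\prod_{z\notin H}d_R(z)^{\nu_z}\qquad(R\in\mathcal R_H).$$

*Proof:* Regard $\nu$ as a measure, and repeat the following step while the remaining mass is at least $1$. Find a smallest disk $B(z_i,t_i)$ that has remaining mass at least $1$ and is centered at a node of positive remaining mass. Put $z_i$ in $T$. Remove from the disk a portion of mass exactly $1$ that includes all the mass at $z_i$. The points $z_i$ are distinct.

We claim that, for all $w$ and $t>0$,
$$\nu(B(w,t))\le1+|T\cap B(w,3t)|.$$
A portion with $t_i\le2t$ that meets $B(w,t)$ has $z_i\in B(w,3t)$, so these portions contribute at most the second term. At the first step with $t_i>2t$, the mass remaining in $B(w,t)$ is less than $1$, since otherwise a disk of radius $2t$ would be available. If there is no such step, the final leftover is less than $1$. This proves the claim.

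Take $w=w_R$ and integrate against $dt/t$ over $[s_R,4]$. The result is
$$\sum_z\nu_z\log\frac1{d_R(z)}\le\log\frac4{s_R}+\sum_{z\in T}\log\frac3{d_R(z)}.\qquad\square$$

The next lemma is a quantitative relative of the Briançon-Skoda theorem [15]. Its proof uses the $\bar\partial$ construction familiar from the corona problem [16].

*Lemma 2.7:* Let $g$ be a polynomial satisfying
$$|g(w)|\le\min\Big(1,\ \kappa(w)^2\sum_{a\in\mathcal O}|w-a|^{-1}\Big)\qquad(|w|\le2).$$
Then $\|X(p_Hg)\|\lesssim\eta$.

*Proof:* Put
$$F(\zeta)=\sum_{z\in A}\frac{p_H(z)\mathbf u_z}{\zeta-z},\qquad E_i(\zeta)=\sum_{z\in A}\frac{p_H(z)f_i(z)\mathbf u_z}{\zeta-z}.$$
Then $\omega_i=f_iF-E_i$ is a vector-valued polynomial. This is the key equation of Reed-Solomon decoding with an error term. By Lemmas 2.1 and 2.2(a), $\|E_i\|\lesssim\eta$ on $|\zeta|=2$. Since $\omega_if_j-\omega_jf_i=E_jf_i-E_if_j$, the maximum principle gives
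$$\|\omega_if_j-\omega_jf_i\|\lesssim\eta\qquad(|\zeta|\le2).\tag{7}$$

The function $\Phi=\kappa^{-2}\sum_i\bar f_i\omega_i$ is smooth by Lemma 2.2(c). On $|\zeta|=2$ we have $1\le|p_{A\setminus H}|\lesssim\kappa$, so $F-\Phi=\kappa^{-2}\sum_i\bar f_iE_i$ has norm $\lesssim\eta$ there. The residue theorem and Stokes' theorem give
$$\|X(p_Hg)\|=\Big\|\frac1{2\pi}\oint_{|\zeta|=2}gF\,d\zeta\Big\|\lesssim\eta+\iint_{|w|\le2}|g|\,\|\bar\partial\Phi\|.$$
Differentiating $\Phi$,
$$\bar\partial\Phi=\kappa^{-4}\sum_{i<j}\overline{(f_i'f_j-f_if_j')}\,(\omega_if_j-\omega_jf_i).$$
Let $\sigma_{ij}=|f_i'f_j-f_if_j'|/(|f_i|^2+|f_j|^2)$. By (7), $\|\bar\partial\Phi\|\lesssim\eta\kappa^{-2}\sum_{i<j}\sigma_{ij}$. The hypothesis on $g$ cancels the factor $\kappa^{-2}$, and it remains to bound $O(L^4)$ integrals of the form
$$\iint_{\mathbb C}\frac{\sigma_{ij}(w)}{|w-a|}=\int_0^\pi\!\!\int_{\mathbb R}\sigma_{ij}(a+te^{\mathrm i\theta})\,dt\,d\theta.$$
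The inner integral is half the length of the image of a line under $f_i/f_j$, measured on the unit Riemann sphere. This curve meets almost every great circle at most $2L$ times, so Crofton's formula bounds its length by $2\pi L$. This is Spijker's lemma in the form given in [17]. Each integral is therefore at most $\pi^2L$. $\square$

### D. The Decoding Algorithm

To solve the Locator Problem, compute $\mu$ and $H$ by Lemma 2.5. Apply Lemma 2.6 to $\nu=2\mu$ on $Z\setminus H$, and return $S=H\cup T$. Then $|S|\le2\sum\mu_z<2L+1$, so $|S|\le 2L$.

For $w\in R\in\mathcal R_H$ we have $|w-z|\le8d_R(z)$. Lemma 2.6 and (3)-(5) now give
$$|p_T(w)|\lesssim\frac{\kappa(w_R)^2}{s_R}\lesssim\kappa(w)^2\sum_{a\in\mathcal O}|w-a|^{-1}.$$
If $h\in\mathcal P_{2L}$ vanishes on $S$, write $h=p_Hp_Tq$. Since $|p_S|\ge1$ on $|\zeta|=2$, we have $|q|\lesssim\|h\|$ on $|\zeta|\le2$. Lemma 2.7, applied to a scalar multiple of $p_Tq$, yields $\|X(h)\|\lesssim\eta\|h\|$. Thus the Locator Problem is solved in polynomial time, and we can return to the original frame.

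*Theorem 2.8:* There are an absolute constant $C$ and a deterministic polynomial time algorithm with the following property. Given any Vandermonde frame, any $\mathbf r$ and any $L$, it returns $S\subseteq Z$ with
$$|S|\le2L,\qquad\Delta(S)\le N^{CL}\Delta_L.$$
If all nodes satisfy $|z|\le\rho\le1$, and $\tau=\max(1-\rho,L/N)$, then also $\Delta(S)\le(C/\tau)^{2L}\Delta_L$.

*Proof:* If $2L\ge N$, any $N$ nodes give zero error. Assume $2L<N$. Let $A$ attain $\Delta_L$, and write $\mathbf r=\mathbf x+\mathbf e$, where $\mathbf x$ is spanned by $\{\boldsymbol\phi(z):z\in A\}$ and $\|\mathbf e\|=\Delta_L$. For $h\in\mathcal P_{2L}$ set
$$Y(h)=\big(\mathbf r(\zeta^jh)\big)_{0\le j<N-2L},$$
and define $X$ from $\mathbf x$ in the same way. Then $X$ has the form $\sum_{z\in A}h(z)\mathbf u_z$, and Young's inequality gives $\|Y(h)-X(h)\|\le\sqrt{2L+1}\,\Delta_L\|h\|$.

If $|S|=2L$, then (1) and the Cauchy-Schwarz inequality give
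$$\Delta(S)\le\|Y(p_S)\|\max_{0\ne q\in\mathcal P_{N-2L-1}}\frac{\|q\|}{\|p_Sq\|}.\tag{8}$$
Suppose for now that $\Delta_L>0$ is known within a factor of two.

First let $|z|\le\rho\le1$ on $Z$. Solve the Locator Problem and enlarge its output to exactly $2L$ nodes. Then $\|Y(p_S)\|\lesssim\Delta_L$. Parseval's identity on the unit circle bounds the maximum in (8) by $(1-\rho)^{-2L}$. On the circle of radius $1+L/N$ it gives the bound $e^L(N/L)^{2L}$. This proves the second assertion.

For general nodes, one of the $L+1$ disjoint open disks $|z-b|<1$, $b=0,2,\dots,2L$, misses $A$. Try each $b$. Discard the nodes in its disk, and map the others into the closed unit disk by $z\mapsto1/(z-b)$. The operator
$$(\Lambda h)(\zeta)=(\zeta-b)^{2L}h\big(1/(\zeta-b)\big)$$
on $\mathcal P_{2L}$ and its inverse have norm $N^{O(L)}$. For a correct $b$, the map $Y\Lambda$ is an instance of the Locator Problem on the new nodes, with $\eta=N^{O(L)}\Delta_L$. Pull its solution back to $Z$ and enlarge it to a set $S$ of $2L$ nodes. Since $\Lambda^{-1}p_S$ vanishes on that solution,
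$$\|Y(p_S)\|\le N^{O(L)}\Delta_L\|p_S\|\le N^{O(L)}\Delta_L\prod_{z\in S}\max(1,|z|).$$
For $\deg q<N$ we have $\|(\zeta-z)q\|\ge\max(1,|z|)\|q\|/N$. This follows by synthetic division, starting from the leading coefficient if $|z|\le1$ and from the constant coefficient otherwise. Applying it $2L$ times in (8) proves the first assertion.

Finally, each $\Delta(S)^2$ is a ratio of Gram determinants, so its non-zero values lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$ in the input length. Try every power of two $\eta$ in a sufficiently wide range of this form. Abandon any run that exceeds its time bound, and return the best set found. If $\Delta_L=0$, the smallest $\eta$ gives an error below every non-zero value, hence zero. $\square$

### E. Near-Optimal Distortion

Let the nodes satisfy $|z|\le\rho\le1$, with $\tau$ as above. A *cell* is a disk $B(w,t)$ with $|w|\le\rho$ and $t=\frac1{20}\max(1-|w|,L/N)$.

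*Theorem 2.9:* Given a cover of $Z$ by $b$ cells and $0<\delta<1$, one can find in polynomial time a set $S^+\subseteq Z$ with
$$|S^+|\le Cb\Big(L\log\frac2\tau+\log\frac b\delta\Big),\qquad\Delta(S^+)\le(1+\delta)\Delta_L.$$

*Proof:* We may assume $N\ge3L$, since otherwise any $N$ nodes suffice. Take $S$ from Theorem 2.8. Form $S^+$ by adding $J$ nodes from each cell, or all its nodes if it has fewer.

Let $\hat{\mathbf x}$ be the projection of $\mathbf r$ on the span of the elements indexed by $S$, and let $\mathbf v=\mathbf x-\hat{\mathbf x}$. Then $\|\mathbf v\|\lesssim\tau^{-2L}\Delta_L$, and $\mathbf v$ uses only the nodes $U=A\cup S$. By Lemma 2.1, $|F_{\mathbf v}|\lesssim\|\mathbf v\|/|p_U|$ on $|\zeta|\le2$.

Let $h\in\mathcal P_{N-1}$ vanish on $S^+$, with $\|h\|\le1$. All poles of $hF_{\mathbf v}$ lie in cells that contain an unselected node. Consider such a cell $B(w,t)$, and note that $t\ge\tau/20$. For every real $a$, the mean of $\log|s-a|$ over $t<s<2t$ is at least $\log(t/2e)$. So there is a radius $s\in(t,2t)$ with $|p_U|\ge(t/2e)^{3L}$ on $|\zeta-w|=s$.

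On $B(w,10t)$, the Cauchy-Schwarz inequality gives $|h|\le(2/\tau)^{1/2}$ if $1-|w|\ge L/N$. Otherwise $\tau=L/N$, and it gives $|h|\le e^L(L/\tau)^{1/2}$. Since $h$ has $J$ zeros in $B(w,t)$, the Schwarz lemma yields $|h|\lesssim2^{-J}\tau^{-1/2}$ on $B(w,2t)$.

Integrate $hF_{\mathbf v}$ over the boundary of the union of the disks $B(w,s)$. This boundary has length at most $b$, so
$$|\mathbf v(h)|\lesssim b\,2^{-J}\tau^{-6L}\Delta_L.$$
This is at most $\delta\Delta_L$ for some $J=O(L\log(2/\tau)+\log(b/\delta))$. As $\mathbf r(h)=\mathbf e(h)+\mathbf v(h)$, the theorem follows from (1). $\square$

For fixed $\rho<1$, both $b$ and $1/\tau$ are bounded. The interval $[-1,1]$ is covered by $O(\log(2N/L))$ cells, and an arc of the unit circle of length $O(L/N)$ by $O(1)$ cells.

## III. HARDNESS BELOW $2L$ FRAME ELEMENTS

We use the Exponential Time Hypothesis (ETH) in the equivalent form that 3SAT with $n_0$ clauses cannot be decided in time $2^{o(n_0)}$ [18]. As in birthday repetition [19], our reduction has size about $2^{\sqrt{n_0}}$. Fix $0<\delta<1$. Constants in this section may depend on $\delta$.

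The hard frames consist of tight clusters of nodes. If one node is taken from each cluster, the error is small when the displacements of these nodes form a Reed-Solomon codeword. Taking two nodes from a cluster erases that coordinate. We first build a Reed-Solomon problem that stays hard when almost all coordinates are erased.

### A. Connection with List Recovery

A *consistency system* is a graph on $\{1,\dots,n\}$ with a non-empty label set at each vertex. Each label assigns a *message* in $\{0,\dots,d\}$ to every edge at its vertex. Degrees and label set sizes are at most $d$. A labeling of a vertex set $I$ is *consistent* if both ends of every edge inside $I$ assign it the same message.

*Lemma 3.1:* For some constant $d$, 3SAT with $n_0$ clauses reduces in polynomial time to distinguishing the following cases, for systems with $n\le n_0(\log n_0)^{O(1)}$.

- YES: all vertices can be labeled consistently.
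- NO: every consistently labeled set has fewer than $\delta n$ vertices.

*Proof:* We use Dinur's quasi-linear PCP theorem and the degree reduction in [20]. They produce a 3CNF formula with $n_0(\log n_0)^{O(1)}$ clauses and boundedly many occurrences of each variable. It is satisfiable if the input is. Otherwise every assignment violates at least a fraction $\gamma$ of its clauses, where $\gamma>0$ is absolute.

Place on the clauses a regular expander of constant degree whose non-trivial normalized eigenvalues have modulus at most $1/2$. At most a fraction $(1-\gamma/2)^\ell$ of the walks of length $\ell$ avoid a given set of density at least $\gamma$ [21]. Choose a constant $\ell$ making this less than $\delta$.

The vertices of the system are the walks. The labels of a walk are the assignments to its variables that satisfy its clauses. If some walk has no label, we can reject at once. Join two walks when they share a variable, and let the message encode the values of the shared variables. A consistent labeling extends to an assignment satisfying every clause on every labeled walk, which proves the lemma. $\square$

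We may assume that $n$ is large. Put $k=\lceil\sqrt n\rceil$, so that $3k\le\delta n$. Partition the edges into $O(k)$ matchings $E_f$, each of size at most $k$, and choose distinct primes $q_f\in(n^3,n^4)$.

*Lemma 3.2:* One can compute distinct positive integers $a_1,\dots,a_n\le n^{O(1)}$ such that, for $i\ne j$,
$$a_i\equiv a_j\pmod{q_f}\iff\{i,j\}\in E_f.$$

*Proof:* Number the edges consecutively from $1$, and choose the $a_i$ in order. If $i$ lies on an edge of $E_f$, require $a_i$ to be congruent modulo $q_f$ to the number of that edge. These at most $d$ conditions define an arithmetic progression with difference at most $n^{4d}$.

For every other $f$, forbid the residues modulo $q_f$ of all edge numbers and of all earlier $a_j$. Also forbid the earlier $a_j$ themselves. Each of these $O(n^{3/2})$ prohibitions removes at most one of the first $n^3$ positive terms of the progression, so a term survives. $\square$

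Let $s_{\max}=n^{C_1k}$ for a large constant $C_1$. Define the list $\mathcal L_i$ to contain an integer $s\in[0,s_{\max}]$ if some label of $i$ has the following property: for each edge at $i$, say in $E_f$, its message is congruent to $s$ modulo $q_f$. Each list has at least $\lfloor s_{\max}/n^{4d}\rfloor$ elements.

*Lemma 3.3:*

- In the YES case, some $t\in\mathbb Z[\zeta]$ of degree less than $k$ has $t(a_i)\in\mathcal L_i$ for all $i$.
- In the NO case, let $m_1,\dots,m_n$ be positive integers with sum at most $(2-\delta)n$. Let $I=\{i:m_i=1\}$, and let $s_i\in\mathcal L_i$ for $i\in I$. Then there is a set $G$ of at most $2k-2$ vertices such that
$$\Sigma=\sum_{i\in I}s_i\prod_{l\in G}(a_i-a_l)\prod_{l\ne i}(a_i-a_l)^{m_l-2}\ne0.\tag{9}$$

*Proof:* In the YES case, for each $f$ interpolate the messages on $E_f$ at their edge numbers, using a polynomial of degree less than $k$ modulo $q_f$. Combine these polynomials coefficientwise by the Chinese remainder theorem. The resulting coefficients lie in $[0,\prod_fq_f)$, so $0\le t(a_i)\le s_{\max}$ when $C_1$ is large.

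In the NO case, $|I|\ge2n-\sum m_i\ge\delta n$. The labels witnessing $s_i\in\mathcal L_i$ are therefore inconsistent. So some edge $\{i,j\}\in E_f$ inside $I$ has $s_i\not\equiv s_j$ modulo $q=q_f$. Let $G$ consist of the endpoints of the other edges of $E_f$.

The terms of (9) indexed by $G$ vanish. By Lemma 3.2, the terms indexed outside $G\cup\{i,j\}$ have denominators prime to $q$. The remaining two terms sum to
$$\frac{s_iu(a_i)-s_ju(a_j)}{a_i-a_j},\qquad u(\zeta)=\prod_{l\in G}(\zeta-a_l)\prod_{l\ne i,j}(\zeta-a_l)^{m_l-2}.$$
Again by Lemma 3.2, $u(a_i)$ and $u(a_j)$ are $q$-adic units that are congruent modulo $q$. Thus the numerator is a unit, while $q$ divides the denominator. So $\Sigma$ has negative $q$-adic valuation and is non-zero. $\square$

### B. Construction of the Frame

We use $J$ copies of the lists and set $L=Jn$. Let $N\ge2L$ if $J=1$, and $N\ge3L$ otherwise. Put
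$$D=2n-k,\qquad P(\zeta)=\prod_i(\zeta-a_i),\qquad a=\max_ia_i,\qquad w_i=(2a^{2n}+1)^i.$$
For a small rational $\lambda>0$, define base points and nodes by
$$b_{c,i}=c+\lambda a_i,\qquad z_{c,i,s}=b_{c,i}+\frac{\lambda^{D+1}s}{w_iP'(a_i)^2}\qquad(1\le c\le J,\ s\in\mathcal L_i).$$
Let $Z$ consist of all the $z_{c,i,s}$, and take the signal $\mathbf r=\sum_{c,i}w_i\boldsymbol\phi(b_{c,i})$.

*Lemma 3.4:* There is $\Gamma=2^{N^{O(1)}}$, independent of $\lambda$, such that for $\lambda\le1/\Gamma$ the nodes are distinct points of $(0,J+1)$ and the following hold.

- In the YES case, $\Delta_L\le\Gamma\lambda^{2D}$.
- In the NO case, $\Delta(S)\ge\lambda^{2D-1}/\Gamma$ whenever $|S|\le(2-\delta)L$.

*Proof:* Apart from $\lambda$, all numbers in the construction have $N^{O(1)}$ bits, and all polynomials below have degree $O(N)$. Hence every constant implied by a term $O(\lambda^j)$ is at most $2^{N^{O(1)}}$. The assertion about the nodes is immediate from their definition.

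In the YES case take $t$ from Lemma 3.3. There are numbers $\gamma_i$ such that, for every polynomial $g$,
$$\mathcal T(g):=\sum_i\operatorname{Res}_{a_i}\frac{tg}{P^2}=\sum_i\Big(\frac{t(a_i)g'(a_i)}{P'(a_i)^2}+\gamma_ig(a_i)\Big).$$
If $\deg g<D$, then $\deg(tg)\le2n-2$, so $\mathcal T(g)=0$. Consider the $L$-term vector
$$\hat{\mathbf r}=\sum_{c,i}(w_i+\lambda^D\gamma_i)\,\boldsymbol\phi(z_{c,i,t(a_i)}).$$
For $h\in\mathcal P_{N-1}$ with $\|h\|\le1$, put $h_c(\zeta)=h(c+\lambda\zeta)$. Taylor's formula gives
$$\hat{\mathbf r}(h)-\mathbf r(h)=\lambda^D\sum_c\mathcal T(h_c)+O(\lambda^{2D}).$$
The coefficient of $\zeta^j$ in $h_c$ is $O(\lambda^j)$, so $\mathcal T(h_c)=O(\lambda^D)$. This proves the first bound.

In the NO case, some copy $c$ contains $K\le(2-\delta)n$ nodes of $S$. Call this subset $S_c$, and let $m_i$ count its nodes of the form $z_{c,i,s}$. Let $V$ be the monic polynomial whose roots are the base points and the selected nodes of all other copies. Then $V(b_{c,i})=V_0+O(\lambda)$ for a non-zero integer $V_0$ independent of $i$. We apply (1) to
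$$h=V\,p_{S_c}\prod_{l\in G}(\zeta-b_{c,l}),$$
for a set $G$ with $|G|\le2k-2$ chosen below.

Since $3k\le\delta n$, we have $K+|G|\le D-1$. Thus $\deg h<2L$ if $J=1$, and $\deg h<3L$ in general. Also $h$ vanishes on $S$, $\|h\|=O(1)$, and $\mathbf r(h)=\sum_iw_ih(b_{c,i})$.

Suppose that some $m_i$ is zero. With $G=\emptyset$,
$$\mathbf r(h)=\lambda^K\Big(V_0\sum_{i:\,m_i=0}w_i\prod_{l\ne i}(a_i-a_l)^{m_l}+O(\lambda)\Big).$$
Each product is a non-zero integer of modulus at most $a^{2n}$. By the choice of the $w_i$, the last term of the sum outweighs all the others together. So the sum is a non-zero integer.

Suppose instead that all $m_i\ge1$. For $m_i=1$, let $z_{c,i,s_i}$ be the selected node, and take $G$ from Lemma 3.3. Indices with $m_i\ge2$ contribute $O(\lambda^{K+|G|+2D})$ to $\mathbf r(h)$. Expanding the others and using $P'(a_i)=\prod_{l\ne i}(a_i-a_l)$ gives
$$\mathbf r(h)=-\lambda^{K+|G|+D}\big(V_0\Sigma+O(\lambda)\big).$$
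Here $\Sigma$ is a non-zero rational number whose denominator divides $\prod_iP'(a_i)^2$.

In both cases the exponent of $\lambda$ is at most $2D-1$, and the leading coefficient has modulus at least $2^{-N^{O(1)}}$. The second bound follows from (1). $\square$

### C. The Sparsity Threshold

*Theorem 3.5:* Assume ETH, and fix rationals $0<\delta<1$, $0<\epsilon\le1/2$ and $\beta>0$. No polynomial time algorithm, on every Vandermonde instance with $N=\lceil L/\epsilon\rceil$, returns $S\subseteq Z$ with
$$|S|\le(2-\delta)L,\qquad\Delta(S)\le2^{M^\beta}\Delta_L.$$
This remains true if all nodes lie in $(0,1/2)$, or if all lie on the unit circle. If $\epsilon\le1/3$, one may also require $M\le N^{1+\delta}$.

*Proof:* Use the construction above with $J=1$. For the last assertion take $J=\lceil(s_{\max}+1)^{1/\delta}\rceil$ instead, so that $M\le N(s_{\max}+1)\le N^{1+\delta}$. In both cases $N\le M\le2^{O(\sqrt n\log n)}$.

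Let $\lambda=2^{-M^{\beta'}}$ for a sufficiently large constant $\beta'$. The instance can be written down in time polynomial in $M$, and the two bounds of Lemma 3.4 differ by a factor greater than $2^{M^\beta}$. Computing $\Delta(S)^2$ for the output of such an algorithm therefore distinguishes YES from NO. This decides 3SAT in time $2^{\sqrt{n_0}(\log n_0)^{O(1)}}$, contradicting ETH.

The maps $z\mapsto z/(2J+2)$ and $z\mapsto(z-\mathrm i)/(z+\mathrm i)$ carry the nodes into $(0,1/2)$ and onto the unit circle, respectively. Each is a Möbius substitution on $\mathcal P_{N-1}$. It induces an invertible linear map of $\mathbb C^N$, with condition number $2^{N^{O(1)}}$, that sends frame elements to non-zero multiples of the new frame elements. Enlarging $\beta'$ absorbs this factor. $\square$

*Corollary 3.6:* Assume ETH. A polynomial time algorithm can achieve error $2^{\mathrm{poly}(M)}\Delta_L$ with at most $\alpha L$ elements, on all Vandermonde frames, if and only if the constant $\alpha$ is at least $2$.

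*Proof:* Combine Theorems 2.8 and 3.5, noting that $L\le N\le M$. $\square$

## IV. CONCLUSION

The Reed-Solomon decoder of [1] has a noisy counterpart for every Vandermonde frame. It uses twice the optimal number of frame elements, and under ETH the constant two cannot be reduced. For nodes in a fixed disk $|z|\le\rho<1$, a larger constant gives essentially optimal distortion.

Two questions remain. First, for nodes spread over the whole unit circle we have not shown that $O(L)$ elements give a constant, or even polynomial, error factor. Second, our hard frames have unbounded redundancy and extremely close nodes, so the threshold could be lower when $M=O(L)$ or for the oversampled Fourier frame.
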